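# The Price of Dropping 3-Cyclic Monotonicity in Two-Resolvent Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korpelevich's extragradient method (EG) and its anchored variant (EAG) address $0\in Fx+Tx$ with two resolvents of $T$ per iteration. Here $F$ is monotone and $L$-Lipschitz, and $T$ is maximally monotone. The known residual rates after $N$ iterations, $O(N^{-1/2})$ and $O(N^{-1})$, require $T$ to be 3-cyclically monotone. We show that removing this assumption costs a factor of exact order $N^{1/4}$.

With stepsizes at most $1/L$, the best worst-case rate of EG is $\Theta(N^{-1/4})$, even if the stepsizes are chosen adaptively. With the standard anchoring weights and a constant stepsize at most $1/L$, the best last-iterate rate of EAG is $\Theta(N^{-3/4})$. More generally, for $\sigma$-angle-bounded $T$, both methods lose a factor of exact order $\min\{\sqrt\sigma,N^{1/4}\}$ under the same restrictions. The case $\sigma=1$ is 3-cyclic monotonicity. For nonsingular linear problems, we also show that the critical constant stepsize of EG is $(2\sqrt2+o(1))/(L\sqrt\sigma)$ as $\sigma\to\infty$.

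## 1. Introduction

The extragradient method [9] was designed for projections, and it extends to inclusions by replacing each projection with a resolvent. Tran-Dinh's survey [15] proves that the usual rates survive this replacement when the multivalued operator is 3-cyclically monotone. The one-resolvent methods of forward-backward-forward type in that survey need no such hypothesis. We determine how far the hypothesis can be relaxed, and at what cost.

**Problem statement.** We consider the inclusion
$$\text{find } x^\star\in\mathbb R^p \text{ such that }\quad 0\in\Phi x^\star:=Fx^\star+Tx^\star, \tag{NI}$$
where $F:\mathbb R^p\to\mathbb R^p$ is monotone and $L$-Lipschitz, $T$ is maximally monotone, and a solution exists. With $J_{\eta T}:=(I+\eta T)^{-1}$, the first method is
$$y^k:=J_{\rho_kT}(x^k-\rho_kFx^k),\qquad x^{k+1}:=J_{\eta_kT}(x^k-\eta_kFy^k). \tag{EG}$$
We call the stepsizes *admissible* if $0<\eta_k\le\rho_k\le1/L$. Korpelevich's method has $\rho_k=\eta_k$, and $\rho_k>\eta_k$ gives the EG+ scaling of [6].

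The second method uses $\tau_k:=1/(k+2)$ and $v^k:=\tau_kx^0+(1-\tau_k)x^k$:
$$y^k:=J_{(1-\tau_k)\eta T}\big(v^k-(1-\tau_k)\eta Fx^k\big),\qquad x^{k+1}:=J_{\eta T}(v^k-\eta Fy^k). \tag{EAG}$$
These are the schemes (EG2), Option 1, and (EAG2) of [15].

**Related work.** The complexity of (EG) for subdifferentials was studied in [10], and its last-iterate rate for normal cones in [4]. See also [18] for a Lyapunov analysis and its limitations. Anchoring was introduced into EG in [19] and extended to constraints in [5]. Theorems 4.1 and 7.1 of [15] give the rates $O(N^{-1/2})$ and $O(N^{-1})$ for maximally 3-cyclically monotone $T$. The later generalization [16] keeps 3-cyclic monotonicity. Lower bounds of these two orders are known already for $T=0$ [7, 19].

Rotations are a standard source of divergent examples. They are used in [12] against a three-operator splitting, and in [13, 14] to delimit the parameters of reflected and golden ratio methods. The qualitative fact that a fixed stepsize in (EG) can fail for a skew $T$ follows from such a planar example (Remark 4.1), and we do not claim it as new. To our knowledge, the rates attainable without 3-cyclic monotonicity had not been determined.

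**What does this paper prove?** We measure the departure from 3-cyclic monotonicity by the angle-boundedness constant $\sigma\in[1,\infty]$ defined in Section 2. The value $\sigma=\infty$ imposes no restriction. Put
$$M:=\min\{\sqrt\sigma,\,N^{1/4}\}.$$

*Table 1. Best worst-case residual after $N$ iterations, in units of $L\|x^0-x^\star\|$. The stepsizes may depend on $L$, $\sigma$ and $N$.*

| Method and stepsizes | $\sigma=1$ [15] | Any $\sigma$ | $\sigma=\infty$ |
|---|---|---|---|
| (EG), any admissible rule, best or last iterate | $O(N^{-1/2})$ | $\Theta(M/\sqrt N)$ | $\Theta(N^{-1/4})$ |
| (EAG), constant $\eta\le1/L$, last iterate | $O(N^{-1})$ | $\Theta(M/N)$ | $\Theta(N^{-3/4})$ |

- First, we prove the lower bounds in Table 1 (Theorems 4.1 and 5.1). For (EG), given $N$ and $\sigma$, a single linear problem defeats every admissible stepsize sequence. The bound therefore covers line searches and other adaptive rules.
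- Second, we prove matching upper bounds for all nonlinear problems (Theorems 3.1 and 3.2).
- Third, for strongly monotone $\Phi$ with large condition number $\kappa$ and unrestricted $\sigma$, the best contraction factor of (EG) with admissible stepsizes is $1-\Theta(\kappa^{-4/3})$.
- Finally, we find the asymptotically exact critical stepsize of Korpelevich's method on nonsingular linear problems (Theorem 5.2).

**What is not covered in this paper?** The lower bounds concern the two schemes above, not all first-order methods. We do not treat past-extragradient or golden ratio methods, or other anchoring weights. For unbounded stepsizes we prove only a weaker bound (Remark 4.1).

**Paper outline.** Section 2 fixes notation. Section 3 proves the upper bounds. Section 4 proves the lower bounds for (EG). Section 5 treats (EAG) and the critical stepsize.

## 2. Background and Preliminary Results

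### 2.1 Angle-bounded operators

Following [2] (see also [1]), a monotone operator $T$ is *$\sigma$-angle-bounded* if
$$\langle\xi_1-\xi_2,\,x_2-x_3\rangle\le\sigma\langle\xi_1-\xi_3,\,x_1-x_3\rangle\qquad\text{whenever }\xi_i\in Tx_i. \tag{1}$$
For $\sigma=1$, this rearranges to $\sum_{i=1}^3\langle\xi_i,x_i-x_{i+1}\rangle\ge0$ with $x_4=x_1$, which is 3-cyclic monotonicity. Condition (1) is preserved by sums, direct sums and positive multiples. It holds with some finite $\sigma$ for a subdifferential plus a strongly monotone Lipschitz operator.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$. The Hermitian product $(u,v)$ is linear in $u$, and $\langle u,v\rangle=\operatorname{Re}(u,v)$.

**Lemma 2.1.** *Let $T$ be a monotone complex matrix with Hermitian part $H$.*

*(a) If $H$ is positive definite, then (1) holds for every $\sigma\ge\frac14\|H^{-1/2}TH^{-1/2}\|^2$.*

*(b) If (1) holds, then $|(Tu,v)|^2\le4\sigma\langle Tu,u\rangle\langle Tv,v\rangle$ for all $u,v$.*

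*Proof.* With $u=x_1-x_3$ and $v=x_2-x_3$, condition (1) reads
$$\langle Tu,v\rangle-\langle Hv,v\rangle\le\sigma\langle Hu,u\rangle.$$
In case (a), the maximum of the left side over $v$ is $\frac14\|H^{-1/2}Tu\|^2$, which gives the claim. For (b), replace $v$ by $tv$ and optimize over $t\in\mathbb C$. ∎

### 2.2 Problem classes and approximate solutions

Let $\mathcal P(L,\sigma)$ be the class of problems (NI), in any dimension, in which $T$ is $\sigma$-angle-bounded. For $\sigma=\infty$, condition (1) is omitted. We write
$$\operatorname{res}(x):=\operatorname{dist}(0,\Phi x),\qquad R:=\|x^0-x^\star\|,\qquad \gamma_\sigma:=\frac{\sqrt{2\sigma-1}}{\sigma},\qquad\gamma_\infty:=0,$$
where $x^\star$ is any solution. Note that $\sigma^{-1/2}\le\gamma_\sigma\le1$.

We use the standard facts that $J_{\eta T}$ and $I-J_{\eta T}$ are nonexpansive, that $\Phi$ has a closed graph, and that $x^\star=J_{\eta T}(x^\star-\eta Fx^\star)$ for every $\eta>0$.

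## 3. Upper Bounds for Two-Resolvent Methods

In this section, (EG) always has $\rho_k=\eta_k$.

### 3.1 One-iteration analysis

Replacing $(F,T)$ by $(\eta F,\eta T)$ lets us take $\eta=1$. The Lipschitz constant becomes $\gamma:=\eta L$, the constant $\sigma$ is unchanged, and residuals are multiplied by $\eta$. One iteration of either method then reads
$$v=\tau x^0+(1-\tau)x,\qquad y=v-(1-\tau)(Fx+\zeta),\qquad x^+=v-\hat w,\qquad \hat w:=Fy+\xi^+,$$
where $\zeta\in Ty$, $\xi^+\in Tx^+$, and $\tau=0$ for (EG). Define
$$s:=x^+-y,\qquad e:=Fx^+-Fy,\qquad w^+:=\hat w+e\in\Phi x^+ .$$
Then $\|e\|\le\gamma\|s\|$, and
$$x^+-x=\tau(x^0-x)-\hat w,\qquad(1-\tau)(x^+-x)=\tau(x^0-x^+)-\hat w. \tag{2}$$

Parts (a) and (b) below view the iteration as an inexact proximal step, as in [11]. Parts (c) and (d) adapt the estimates of [15] to condition (1).

**Lemma 3.1.** *For a problem in $\mathcal P(\gamma,\sigma)$, the following hold.*

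*(a) If $\gamma<1$, then*
$$\|e\|\le\frac{\gamma(\gamma+\tau)}{1-\gamma}\big(\|\hat w\|+\tau\|x^+-x^0\|\big).$$

*(b) If $\Phi$ is $\mu$-strongly monotone with $\mu\ge0$, then*
$$(1+2\mu)\|x^+-x^\star\|^2\le\|v-x^\star\|^2-\|\hat w\|^2+2\|e\|\,\|x^+-x^\star\|.$$

*(c) For every $w\in\Phi x$,*
$$\|w^+\|^2+2\tau\langle w^+,x^+-x^0\rangle\le(1-\tau)^2\|w\|^2+2\tau(1-\tau)\langle w,x-x^0\rangle+\|e\|^2-\gamma_\sigma^2\|s\|^2 .$$

*(d) If $\tau=0$ and $\sigma<\infty$, then*
$$\|x^+-x^\star\|^2\le\|x-x^\star\|^2-(1-\gamma^2/\gamma_\sigma^2)\|x-y\|^2.$$

*Proof.* (a) The definitions give
$$s+(1-\tau)(\xi^+-\zeta)=(1-\tau)(Fx-Fy)-\tau\hat w .$$
Since $\langle\xi^+-\zeta,s\rangle\ge0$, it follows that
$$\|s\|\le\gamma(1-\tau)\|x-y\|+\tau\|\hat w\|. \tag{3}$$
By (2), $(1-\tau)\|x-y\|\le\|s\|+\|\hat w\|+\tau\|x^+-x^0\|$. Substitute this into (3) and use $\|e\|\le\gamma\|s\|$.

(b) We have
$$\|v-x^\star\|^2=\|x^+-x^\star\|^2+\|\hat w\|^2+2\langle w^+-e,x^+-x^\star\rangle,$$
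and $\langle w^+,x^+-x^\star\rangle\ge\mu\|x^+-x^\star\|^2$.

(c) Write $w=Fx+\xi$ and $r:=\hat w-(1-\tau)w$. Then $(1-\tau)(\zeta-\xi)=r+s$. Monotonicity of $F$, and (1) for the triple $(x,y,x^+)$, give
$$2(1-\tau)\langle w^+-w,x^+-x\rangle+\|r\|^2\ge\tfrac2\sigma\langle r+s,s\rangle+\|r\|^2\ge\gamma_\sigma^2\|s\|^2 .$$
For $\sigma=\infty$, this uses only monotonicity. By (2), the first term on the left equals
$$2\tau(1-\tau)\langle w,x-x^0\rangle-2\tau\langle w^+,x^+-x^0\rangle-2\langle r+e,\hat w\rangle .$$
Finally, $(1-\tau)w=\hat w-r$ and $w^+=\hat w+e$ imply
$$\|r\|^2-2\langle r+e,\hat w\rangle=(1-\tau)^2\|w\|^2-\|w^+\|^2+\|e\|^2 .$$
Combining the three displays proves (c).

(d) Put $g:=Fx-Fy$, so that $\xi^+-\zeta=g-s$. Monotonicity of $F$, and (1) for the triple $(x^+,x^\star,y)$, give
$$\langle\hat w,y-x^\star\rangle\ge\langle\xi^++Fx^\star,y-x^\star\rangle\ge-\sigma\langle g-s,s\rangle.$$
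Therefore
$$\begin{aligned}\|x-x^\star\|^2-\|x^+-x^\star\|^2&=\|x-y\|^2-\|s\|^2+2\langle\hat w,y-x^\star\rangle\\&\ge\|x-y\|^2+(2\sigma-1)\|s\|^2-2\sigma\langle g,s\rangle\\&\ge\|x-y\|^2-\|g\|^2/\gamma_\sigma^2 .\end{aligned}$$
Now use $\|g\|\le\gamma\|x-y\|$. ∎

Below, $w^{k+1}$, $e^k$ and $s^k$ denote the vectors $w^+$, $e$ and $s$ of iteration $k$.

### 3.2 Convergence analysis of the extragradient method

**Theorem 3.1.** *Apply (EG) with $\rho_k=\eta_k$ to a problem in $\mathcal P(L,\sigma)$, and let $N\ge1$.*

*(a) If $\eta_k\equiv\eta<\gamma_\sigma/L$, then $x^k$ converges to a solution and*
$$\operatorname{res}(x^N)^2\le\frac{9R^2}{\eta^2(1-\eta^2L^2/\gamma_\sigma^2)N}.$$

*(b) If $\eta_k\equiv\eta\le1/(3LN^{1/4})$, then $\operatorname{res}(x^N)\le5R/(2\eta\sqrt N)$.*

*(c) If $\sum_k\eta_k^4<\infty$ and $\sum_k\eta_k^2=\infty$, then $x^k$ converges to a solution.*

*(d) If $\Phi$ is $(L/\kappa)$-strongly monotone with $\kappa\ge1$, and $\eta_k\equiv1/(2L\kappa^{1/3})$, then*
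$$\|x^k-x^\star\|^2\le\big(1+\tfrac12\kappa^{-4/3}\big)^{-k}R^2.$$

*In particular, $\eta_k\equiv1/(3LM)$ gives $\operatorname{res}(x^N)\le10LRM/\sqrt N$.*

**Remark 3.1.** Parts (b)–(d) allow $\sigma=\infty$. Part (c) combines two known ideas for proximal point methods: the condition $\sum_k\eta_k^2=\infty$ of [3], and the square-summable relative errors of [8].

*Proof.* (a) Normalize $\eta=1$. Since $w^+=x-y-s+e$, inequality (3) gives $\|w^+\|\le3\|x-y\|$. By Lemma 3.1(d),
$$\sum_{k\ge1}\|w^k\|^2\le\frac{9R^2}{1-\gamma^2/\gamma_\sigma^2}.$$
By Lemma 3.1(c), $\|w^k\|$ is nonincreasing, which proves the rate. The distance to each solution converges, and a subsequence of $x^k$ converges to a solution because $w^k\to0$. Hence the whole sequence converges.

For the other parts, consider a normalized iteration with $\gamma\le\frac12$. Lemma 3.1(a) gives $\|e\|\le2\gamma^2\|\hat w\|$. Thus $\frac12\|\hat w\|\le\|w^+\|\le\frac32\|\hat w\|$. Parts (b) and (c) of the lemma, with Young's inequality, yield
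$$(1+2\mu-8\gamma^4)\|x^+-x^\star\|^2\le\|x-x^\star\|^2-\tfrac29\|w^+\|^2, \tag{4}$$
$$(1-16\gamma^4)\|w^+\|^2\le\|w\|^2. \tag{5}$$

(b) Here $(1-8\gamma^4)^N\ge\frac9{10}$ and $(1-16\gamma^4)^N\ge\frac45$. Multiplying (4), with $\mu=0$, by $(1-8\gamma^4)^k$ and summing gives $\sum_{k=1}^N\|w^k\|^2\le5R^2$. By (5), $\|w^N\|^2\le\frac54\|w^k\|^2$ for $1\le k\le N$. The bound follows.

(c) For large $k$, inequality (4) applies with $\gamma=\eta_kL$. Since $\sum_k\eta_k^4<\infty$, the distance to each solution converges and $\sum_k\eta_k^2\operatorname{res}(x^{k+1})^2<\infty$. Hence $\liminf_k\operatorname{res}(x^k)=0$, and we conclude as in (a).

(d) Use (4) with $\gamma=\frac12\kappa^{-1/3}$ and $\mu=\gamma/\kappa$.

The final claim follows from (a) if $M=\sqrt\sigma$, and from (b) otherwise. ∎

### 3.3 Convergence analysis of the anchored method

**Theorem 3.2.** *Apply (EAG) to a problem in $\mathcal P(L,\sigma)$, and let $N\ge1$. If $\eta L\le\max\{\gamma_\sigma,\frac1{10}N^{-1/4}\}$, then*
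$$\operatorname{res}(x^N)\le\frac{14R}{\eta(N+1)}.$$
*In particular, $\eta=1/(10LM)$ gives $\operatorname{res}(x^N)\le140LRM/N$.*

*Proof.* Normalize $\eta=1$. For $k\ge1$, put $A_k:=(k+1)\|w^k\|$ and use the potential of [15, 19],
$$\mathcal V_k:=\tfrac12A_k^2+(k+1)\langle w^k,x^k-x^0\rangle\ \ge\ \tfrac12A_k^2-A_kR\ \ge\ \tfrac14A_k^2-R^2 .$$

We first bound $\mathcal V_1$. Since $\gamma\le1$, nonexpansiveness gives $\|y^0-x^\star\|\le\frac32R$. It then bounds both $\|x^1-x^\star\|$ and $\|\xi^1+Fx^\star\|$ by $\frac52R$, where $\xi^1=w^1-Fx^1$. Hence $\|w^1\|\le5R$ and $\|e^0\|\le4R$, so
$$\mathcal V_1=2\langle w^1,e^0\rangle\le40R^2.$$
For $k\ge1$, multiplying Lemma 3.1(c) by $(k+2)^2/2$ gives
$$\mathcal V_{k+1}\le\mathcal V_k+\tfrac12(k+2)^2\big(\|e^k\|^2-\gamma_\sigma^2\|s^k\|^2\big). \tag{6}$$
If $\gamma\le\gamma_\sigma$, then $\mathcal V_k$ is nonincreasing. Thus $A_N^2\le164R^2$, as required.

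Now suppose $\gamma\le\frac1{10}N^{-1/4}$, and put $\lambda_k:=\gamma(\gamma+\tau_k)/(1-\gamma)$. For $0\le k<N$, we have $\lambda_k^2\le\frac52(\gamma^4+\gamma^2\tau_k^2)$ and $1/N\le2\tau_k$. Consequently
$$\lambda_k\le\tfrac1{15},\qquad\lambda_k^2\le\tfrac1{50}\tau_k,\qquad\sum_{k<N}\lambda_k^2\le\tfrac1{40}.$$

We claim that $\|x^k-x^\star\|\le2R$ for all $k\le N$. Suppose this holds at some $k<N$, but $Z:=\|x^{k+1}-x^\star\|>2R$. By convexity, $\|v^k-x^\star\|^2\le(1-\frac34\tau_k)Z^2$. Lemma 3.1(a),(b) then give
$$Z^2\le\|v^k-x^\star\|^2+\lambda_k^2Z^2+2\lambda_k\tau_k(Z+R)Z\le\big(1-\tfrac34\tau_k+\tfrac1{50}\tau_k+\tfrac15\tau_k\big)Z^2,$$
which is a contradiction.

Thus $\|x^k-x^0\|\le3R$ for $k\le N$. Put $A:=\max_{1\le k\le N}A_k$. Lemma 3.1(a) and $\|\hat w\|\le\|w^+\|+\|e\|$ imply
$$(k+2)\|e^k\|\le\tfrac{15}{14}\lambda_k(A+3R)\qquad(k<N).$$
Summing (6) yields $\frac14A^2-R^2\le40R^2+0.03(A^2+9R^2)$. Hence $A\le14R$. ∎

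## 4. Lower Bounds for the Extragradient Method

### 4.1 A class of hard instances

For $\ell,\omega,\nu>0$ and $b\in\mathbb C$ with $\operatorname{Re}b>0$, define on $\mathbb C^2=\mathbb R^4$
$$F:=\begin{pmatrix}i\omega&-\ell\\ \ell&0\end{pmatrix},\qquad T:=\begin{pmatrix}\nu&\ell\\-\ell&b\end{pmatrix},\qquad\Phi=\begin{pmatrix}a&0\\0&b\end{pmatrix},\quad a:=\nu+i\omega. \tag{7}$$
The operator $F$ is skew with $\|F\|\le\ell+\omega$, and the unique solution is $0$. By Lemma 2.1(a), $T$ satisfies (1) whenever
$$\sigma\ge\frac14\Big(\frac{\ell}{\sqrt{\nu\operatorname{Re}b}}+\frac{|b|}{\operatorname{Re}b}\Big)^2. \tag{8}$$

The idea is that an exact proximal step on $\Phi$ rotates the first coordinate slowly. The error of (EG) passes through the second coordinate and back, and the resolvent changes its phase on the way. Part of the rotation thereby becomes outward motion.

### 4.2 One-iteration analysis

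For $0<\varepsilon\le\theta$, choose in (7)
$$\ell=1,\qquad\omega=\theta\varepsilon,\qquad\nu=\theta\varepsilon^3,\qquad b=\varepsilon^{-1}e^{-i\pi/4}. \tag{9}$$
We use an instability function of Chetaev type,
$$V(x):=\Big|x_1-\frac{x_2}{2b}\Big|-\frac45\varepsilon|x_2| .$$
It satisfies $V(x)\le|x_1|$ and $V(1,0)=1$.

**Lemma 4.1.** *There is an absolute constant $\theta\in(0,\frac1{45}]$ with the following property. If $0<\varepsilon\le\theta$, $0<\eta\le\rho\le\theta$ and $V(x)\ge0$, then one step of (EG) on (7), (9) satisfies*
$$V(x^+)\ge\Big(1+\frac\theta{20}\varepsilon^2\eta\rho-45\theta\varepsilon^4\Big)V(x).$$

*Proof.* All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\theta\le\frac1{45}$.

*Step 1: the iteration matrix.* By linearity,
$$x^+=x-\eta P\Phi x,\qquad P:=J_{\eta T}(I-\rho FJ_{\rho T}).$$
Put
$$q:=1+\eta b,\quad\hat q:=1+\rho b,\quad h:=\eta/q,\quad\hat h:=\rho/\hat q,\quad\Delta:=\rho-\eta,\quad\delta:=\rho\varepsilon .$$
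Then $|q|,|\hat q|\ge1$ and $|h|,|\hat h|\le\varepsilon$. Direct inversion gives
$$J_{\eta T}=\frac1{1+\eta\nu+\eta h}\begin{pmatrix}1&-h\\h&(1+\eta\nu)/q\end{pmatrix},$$
$$\rho FJ_{\rho T}=\frac1{1+\rho\nu+\rho\hat h}\begin{pmatrix}\rho(i\omega-\hat h)&-\hat h(1+\rho a)\\\rho&-\rho\hat h\end{pmatrix}.$$
Since $\rho\omega=\theta\delta$ and $\delta\le\theta^2$, we obtain
$$J_{\eta T}=\begin{pmatrix}1-\eta h+O(\theta\delta)&-h+O(\varepsilon\delta)\\q^{-1}(\eta+O(\theta\rho))&q^{-1}(1+O(\theta))\end{pmatrix},$$
$$I-\rho FJ_{\rho T}=\begin{pmatrix}1+\rho\hat h+O(\theta\delta)&\hat h+O(\varepsilon\delta)\\-\rho+O(\theta\rho)&1+O(\delta)\end{pmatrix}.$$
Multiply these matrices, using $\hat h-h=\Delta/(q\hat q)$ and $|q|\delta\le\rho(\varepsilon+\eta)\le\theta$. The result is
$$P=\begin{pmatrix}1+\rho\hat h+\Delta h+O(\theta\delta)&q^{-1}(\Delta/\hat q+O(\theta\varepsilon))\\q^{-1}(-\Delta+O(\theta\rho))&q^{-1}(1+O(\theta))\end{pmatrix}. \tag{10}$$

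*Step 2: a change of coordinates.* Let
$$z:=x_1-\frac{x_2}{2b},\qquad m:=\frac{\eta b}q=1-\frac1q,\qquad E:=\eta\rho\omega|z|+|m||x_2|.$$
We have $|m|\ge\eta/(\varepsilon+\eta)\ge\eta$, so $\eta a(x_1-z)=O(\theta\varepsilon E)$. Hence (10) gives
$$x_2^+=\frac{x_2}q+\frac{\eta a\Delta}q\,z+O(\theta E), \tag{11}$$
$$z^+=\big(1-\eta a(1+\Lambda)\big)z+\frac mb\Big(\frac12-\frac{\Delta b}{\hat q}\Big)x_2+O(\theta\varepsilon E), \tag{12}$$
where
$$\Lambda:=\rho\hat h+\Delta h+\frac\Delta{2bq}=\frac1b\Big(\rho+\Delta-\frac\Delta{2q}-\hat h\Big).$$

*Step 3: bounds on the coefficients.* Since $1/b=\varepsilon e^{i\pi/4}$, we have $|\Lambda|\le1$ and
$$\operatorname{Im}\Lambda\ge\varepsilon\Big(\frac{\rho+\Delta}{\sqrt2}-\frac\Delta2-\varepsilon\Big).$$
Bounding a modulus below by the real part, and using $\nu=\omega\varepsilon^2$, gives
$$|1-\eta a(1+\Lambda)|\ge1+\eta\omega\varepsilon\Big(\frac{\rho+\Delta}{\sqrt2}-\frac\Delta2-3\varepsilon\Big).$$
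Because $\operatorname{Re}\hat q\ge1$, the number $\Delta b/\hat q=(\Delta/\rho)(1-1/\hat q)$ lies in the closed disk with center $\frac12$ and radius $\frac12$. The coefficient of $x_2$ in (12) therefore has modulus at most $\varepsilon|m|/2$. For (11), we use $|a|\le(1+\theta)\omega$ and
$$1-\frac1{|q|}\ge\frac{\operatorname{Re}q-1}{|q|}=\frac{|m|}{\sqrt2}.$$

*Step 4: conclusion.* Combining these bounds,
$$\begin{aligned}V(x^+)-V(x)\ge{}&\eta\omega\varepsilon\Big(\frac{\rho+\Delta}{\sqrt2}-\frac{13}{10}\Delta-3\varepsilon\Big)|z|\\&+\Big(\frac4{5\sqrt2}-\frac12\Big)\varepsilon|m||x_2|-O(\theta\varepsilon E).\end{aligned}$$
Since $0\le\Delta\le\rho$, we have $\frac{\rho+\Delta}{\sqrt2}-\frac{13}{10}\Delta\ge(\sqrt2-1.3)\rho>0.11\rho$. Also $\frac4{5\sqrt2}-\frac12>0.06$. Fix $\theta$ so small that the error term is at most $0.01\varepsilon E$. Then
$$V(x^+)-V(x)\ge g|z|+\tfrac1{20}\varepsilon|m||x_2|,\qquad g:=\tfrac\theta{10}\varepsilon^2\eta(\rho-30\varepsilon).$$
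Now $|z|=V(x)+\frac45\varepsilon|x_2|$ and $|g|\le\theta\eta\le|m|/20$. Hence $V(x^+)\ge(1+g)V(x)$.

Finally, $\eta(\rho/2-30\varepsilon)\ge\eta^2/2-30\varepsilon\eta\ge-450\varepsilon^2$. Thus $g\ge\frac\theta{20}\varepsilon^2\eta\rho-45\theta\varepsilon^4$. ∎

### 4.3 Lower bounds for all admissible stepsizes

**Theorem 4.1.** *There are absolute constants $c,C,\kappa_0>0$ such that the following hold for every $L>0$.*

*(a) For every $N\ge1$ and $\sigma\in[1,\infty]$, there are a linear problem in $\mathcal P(L,\sigma)$, of dimension at most $6$ and with unique solution $0$, and a point $x^0\ne0$, such that every run of (EG) from $x^0$ with admissible stepsizes satisfies*
$$\min_{0\le k\le N}\operatorname{res}(x^k)\ge c\,\frac{LRM}{\sqrt N}.$$

*(b) For every $\kappa\ge\kappa_0$, there are a linear problem in $\mathcal P(L,\infty)$ on $\mathbb R^4$, with $(L/\kappa)$-strongly monotone $\Phi$, and a point $x^0\ne x^\star$, such that every run from $x^0$ with admissible stepsizes satisfies*
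$$\|x^k-x^\star\|\ge(1-C\kappa^{-4/3})^kR\qquad\text{for all }k.$$

*Proof.* We construct operators with $\|F\|\le2$ and then multiply both by $\theta L$. This makes $F$ $L$-Lipschitz and multiplies residuals by $\theta L$. Before this scaling, admissibility means $0<\eta_k\le\rho_k\le\theta$.

(a) Put
$$\varepsilon:=\frac1{\sqrt\theta\,M},\qquad\omega_0:=\frac1{100\,\varepsilon\sqrt N}\le1,\qquad S_k:=\sum_{j<k}\eta_j\rho_j .$$
Suppose first that $\varepsilon\le\theta$. Take the direct sum of (7), (9) with a third complex coordinate on which $F=i\omega_0$ and $T=0$. Start at $x^0=(1,0,1)$. The right side of (8) is at most $1/(\theta\varepsilon^2)=M^2\le\sigma$, so $T$ is $\sigma$-angle-bounded.

Fix $k\le N$. We distinguish two cases.

If $S_k\ge3600N\varepsilon^2$, apply Lemma 4.1 and the inequality $1+A-B\ge e^{A/2-2B}$ for $A,B\in[0,\frac12]$. This gives
$$|x_1^k|\ge\exp\Big(\frac\theta{40}\varepsilon^2S_k-90\theta\varepsilon^4N\Big)\ge1 .$$
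Since $M^2\le\sqrt N$, it follows that $\|\Phi x^k\|\ge\theta\varepsilon=\sqrt\theta/M\ge\sqrt\theta M/\sqrt N$.

If $S_k<3600N\varepsilon^2$, use the third coordinate. Iteration $j$ multiplies it by $1-\eta_j\rho_j\omega_0^2-i\eta_j\omega_0$. Hence $|x_3^k|\ge1-S_k\omega_0^2\ge\frac12$, and
$$\|\Phi x^k\|\ge\frac{\omega_0}2=\frac{\sqrt\theta M}{200\sqrt N}.$$

If instead $\varepsilon>\theta$, then $S_k\le N\theta^2\le N\varepsilon^2$ for all $k\le N$. Only the second case occurs, so the third coordinate alone is the required problem.

(b) Take $\kappa_0:=\theta^{-5}$ and $\varepsilon:=(\theta^2\kappa)^{-1/3}\le\theta$. Use (7), (9) with $x^0=(1,0)$. After scaling, the strong monotonicity modulus is $\theta L\nu=L/\kappa$. Lemma 4.1 gives $\|x^k\|\ge V(x^k)\ge(1-\varepsilon^4)^k$, which is the claim with $C=\theta^{-8/3}$. ∎

**Remark 4.1.** Arbitrarily long steps cannot restore the rate $N^{-1/2}$ for Korpelevich's method when $\sigma=\infty$. On $\mathbb C$, take $F=iL$ and $T=-iL(1-t)$ with $0<t\le1$. For $\rho=\eta$ and any $\gamma=\eta L>0$, direct calculation gives
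$$\frac{|x^+|^2}{|x|^2}=1+\frac{\gamma^4\big(1-(1-t)^4\big)-\gamma^2t^2}{\big(1+\gamma^2(1-t)^2\big)^2}\ge1-\frac{t^3}4 .$$
With $t=N^{-1/3}$, every positive stepsize sequence satisfies $\min_{k\le N}\operatorname{res}(x^k)\ge\frac{\sqrt3}2LRN^{-1/3}$. The same formula shows that any fixed $\gamma$ diverges when $t$ is small enough.

## 5. Constant Stepsizes: The Anchored Method and the Critical Stepsize

### 5.1 An unstable instance

**Lemma 5.1.** *Fix $c_1\in(0,\frac1{32})$. There are $\ell_0\in(0,\frac12]$ and $g_0>0$ with the following property. For $0<\ell\le\ell_0$, take (7) with*
$$\omega=\ell^2/4,\qquad\nu=c_1\ell^4,\qquad b=1-2i,$$
*and start at $x^0=(1,0)$. Then (EG) with $\rho_k=\eta_k=1$ is unbounded, and (EAG) with $\eta=1$ satisfies*
$$(k+1)\|\Phi x^k\|\ge\tfrac18e^{g_0\ell^4k}-1\qquad(k\ge0).$$

*Proof.* Constants in this proof depend only on $c_1$. Put $J:=J_T$ and $S:=(I+\Phi)^{-1}$. Since $Sx=J(x-FSx)$, the iteration matrix of (EG) is
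$$Q=S+(JF)^2(I-S).$$
With $j:=1/(1+b)=(1+i)/4$, we compute
$$JF=\begin{pmatrix}O(\ell^2)&-\ell+O(\ell^3)\\j\ell+O(\ell^3)&O(\ell^2)\end{pmatrix},\qquad Q=\begin{pmatrix}\frac{1-ja\ell^2}{1+a}+O(\ell^6)&O(\ell^3)\\O(\ell^5)&j+O(\ell^2)\end{pmatrix}.$$
Hence $Q$ has eigenvalues $\lambda=Q_{11}+O(\ell^8)$ and $\lambda'=j+O(\ell^2)$. Its unit eigenvectors $v_1,v_2$ can be chosen to converge to the coordinate vectors as $\ell\to0$. Moreover,
$$|\lambda|^2=1+\Big(\frac18-\frac1{16}-2c_1\Big)\ell^4+O(\ell^6).$$
So, for some $g_0>0$ and all small $\ell$, we have $|\lambda|\ge e^{2g_0\ell^4}$ and $|\lambda'|\le\frac12$. The vector $x^0$ has a nonzero $v_1$-component, which proves the claim for (EG).

For (EAG), put $X:=\Phi^{-1}x^0$ and $Z_k:=(k+1)x^k-X$. The iteration becomes
$$Z_{k+1}=J\Big[Z_k+FX-FJ_{(1-\tau_k)T}\big((I+T)X+(I-F)Z_k\big)\Big].$$
Replacing $J_{(1-\tau_k)T}$ by $J$ turns the right side into $QZ_k$. These resolvents differ by $O(\tau_k)$, and $\|F\|=O(\ell)$. Therefore
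$$\|Z_{k+1}-QZ_k\|=O(\ell\tau_k)\,(\|X\|+\|Z_k\|). \tag{13}$$

Write $Z_k=\alpha_kv_1+\alpha_k'v_2$. We prove by induction that
$$|\alpha_k'|\le|\alpha_k|\qquad\text{and}\qquad|\alpha_k|\ge\tfrac14\|X\|e^{g_0\ell^4k}. \tag{14}$$
Since $Z_0=(1-1/a)x^0$ and $\|X\|=1/|a|$, for small $\ell$ we have $|\alpha_0'|\le|\alpha_0|$ and $|\alpha_0|\ge\frac12\|X\|$.

Suppose (14) holds for all $k<n$. For these $k$, each eigencoordinate of the error in (13) is at most $C_1\ell\tau_k|\alpha_k|$, where $C_1$ is independent of $k$ and $\ell$. For small $\ell$, it follows that
$$|\alpha_{k+1}|\ge|\lambda|(1-C_1\ell\tau_k)|\alpha_k|\ge(\tfrac12+C_1\ell\tau_k)|\alpha_k|\ge|\alpha_{k+1}'| .$$
Multiplying the first inequalities gives
$$|\alpha_n|\ge\tfrac12\|X\|\exp\big(2g_0\ell^4n-2C_1\ell\log(n+1)\big).$$
Now $\log(n+1)\le\ell^4n+4\log(1/\ell)$. Thus $2C_1\ell\log(n+1)\le g_0\ell^4n+\log2$ for small $\ell$, uniformly in $n$. This proves (14).

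Finally, $(k+1)\Phi x^k=\Phi Z_k+x^0$ and $\|\Phi Z_k\|\ge|a|\|Z_k\|\ge\frac12|a||\alpha_k|$. Together with (14), this gives the stated bound. ∎

### 5.2 The lower bound for the anchored method

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For all $L>0$, $N\ge1$, $\sigma\in[1,\infty]$ and $\eta\in(0,1/L]$, there are a linear problem in $\mathcal P(L,\sigma)$, of dimension at most $4$ and with unique solution $0$, and a point $x^0\ne0$, for which (EAG) satisfies*
$$\operatorname{res}(x^N)\ge c\,\frac{LRM}{N}.$$

*Proof.* Apply Lemma 5.1 with $c_1=\frac1{64}$. Choose an absolute constant $K\ge5/\ell_0$ such that
$$\tfrac18e^{g_0\ell_0^4t^4}-1\ge t\qquad\text{for all }t\ge K.$$
Put $\gamma:=\eta L\le1$.

Suppose $\gamma M\ge K$, and set $\ell:=\ell_0\gamma$. Then $\|F\|\le\gamma$, and the right side of (8) is
$$\tfrac14(8/\ell+\sqrt5)^2\le25/\ell^2\le M^2\le\sigma .$$
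Dividing both operators by $\eta$ gives a problem in $\mathcal P(L,\sigma)$. Since $\ell^4N\ge\ell_0^4(\gamma M)^4$, Lemma 5.1 yields
$$\operatorname{res}(x^N)\ge\frac{\gamma MR}{\eta(N+1)}=\frac{LRM}{N+1}.$$

Suppose instead that $\gamma M<K$. On $\mathbb R$, take $F=0$, $T=I/\eta$ and $x^0=1$. Then $x^{k+1}=\frac12(\tau_k+(1-\tau_k)x^k)\ge\tau_k/2$. Hence
$$\operatorname{res}(x^N)\ge\frac R{2\eta(N+1)}\ge\frac{LRM}{2K(N+1)}.\qquad∎$$

### 5.3 The critical stepsize

**Theorem 5.2.** *For every $\delta\in(0,1)$ and all sufficiently large finite $\sigma$, the following hold for (EG) with $\rho_k=\eta_k\equiv\eta$.*

*(a) If $\eta L\ge(2+\delta)\gamma_\sigma$, then there are a linear problem in $\mathcal P(L,\sigma)$ on $\mathbb R^4$, with nonsingular $\Phi$, and a starting point from which the iterates are unbounded. The same is true of (EAG).*

*(b) If $\eta L\le(2-\delta)\gamma_\sigma$, then (EG) converges from every starting point on every problem in $\mathcal P(L,\sigma)$ for which $F$ and $T$ are matrices and $\Phi$ is nonsingular.*

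*Proof.* (a) Put $\ell:=(2+\delta/2)\sqrt{2/\sigma}$, and fix $c_1<\frac1{32}$ with $8c_1(2+\delta/2)^2>1$. For the instance of Lemma 5.1, the right side of (8) is
$$\frac{(1+o(1))\,\sigma}{8c_1(2+\delta/2)^2},$$
which is less than $\sigma$ for large $\sigma$. Also $\|F\|\le\ell+\ell^2/4\le(2+\delta)\gamma_\sigma$ for large $\sigma$. Divide both operators by $\eta$ and apply the lemma.

(b) Normalize $\eta=1$ and complexify the problem. As a real problem, the complexification is a direct sum of two copies, so it remains in $\mathcal P(\gamma,\sigma)$. Here $\gamma\to0$ as $\sigma\to\infty$.

Suppose that $x^+=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$. Put $u:=x-x^+$, $s:=x^+-y$ and $g:=F(x-y)$. As in Section 3.1,
$$g=Fu+Fs=s+Ts,\qquad\Phi x^+=u+Fs,\qquad\|s\|\le\|g\|\le\frac\gamma{1-\gamma}\|u\|.$$
If $u=0$, then $\Phi x^+=0$, contrary to nonsingularity. We may therefore assume $\|u\|=1$.

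Set $t:=1/\lambda-1\ne0$ and $\chi:=(Fs,u)$. Then $|1+t|\le1$, $|\chi|\le\gamma\|s\|$ and $\Phi u=t(u+Fs)$. Consequently
$$0\le D:=\langle\Phi u,u\rangle=\operatorname{Re}\big(t(1+\chi)\big)\le|1+\chi|-\operatorname{Re}(1+\chi)\le\frac{(\operatorname{Im}\chi)^2}{2(1-|\chi|)}. \tag{15}$$
Since $2\operatorname{Re}t\le-|t|^2$, the inequality $D\ge0$ also gives $|t|\le2|\chi|\le2\gamma\|s\|$. In particular, $s\ne0$.

Write $G:=(g,s)=|G|e^{i\psi}$. Then $\operatorname{Re}G=\|s\|^2+\langle Ts,s\rangle\ge\|s\|^2>0$. Hence
$$(Fu,s)=G+O(\gamma|G|),\qquad(Tu,s)=(\Phi u,s)-(Fu,s)=-G+O(\gamma|G|).$$
Both $\langle Fu,u\rangle$ and $\langle Tu,u\rangle$ lie in $[0,D]$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $F+F^*$ therefore gives
$$|\chi+(s,Fu)|\le2\sqrt{\gamma D}\,\|s\|=O(\gamma|G|).$$
Thus $\chi=-\overline G+O(\gamma|G|)$, and (15) becomes
$$D\le\tfrac12|G|^2\big(\sin^2\psi+O(\gamma)\big).$$
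In addition,
$$\langle Ts,s\rangle\le\|g\|\|s\|\cos\psi-\|s\|^2\le\frac{\gamma^2\cos^2\psi}{4(1-\gamma)^2}.$$

Insert these estimates into Lemma 2.1(b) with $v=s$, and divide by $|G|^2$. Since $\sin^2\psi\cos^2\psi\le\frac14$, we get
$$1-O(\gamma)\le\frac{\sigma\gamma^2}8\big(1+O(\gamma)\big).$$
But $\sigma\gamma^2\le2(2-\delta)^2<8$, which is a contradiction for large $\sigma$. The iteration matrix therefore has spectral radius less than one. ∎

## 6. Conclusion and Further Remarks

For (EG) and (EAG), the rates in [15] extend from 3-cyclically monotone operators to all angle-bounded maximally monotone operators. The stepsize must shrink by a factor of order $\sqrt\sigma$. Without an angle bound, and within the stepsize ranges of Table 1, the optimal exponents drop from $1/2$ and $1$ to $1/4$ and $3/4$.

This loss is specific to the two schemes. On the same problems, Tseng's method [17] has an $O(N^{-1/2})$ best-iterate rate, and its anchored version [15, Theorem 7.2] has an $O(N^{-1})$ last-iterate rate.

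Three questions remain open.

- For nonlinear problems, Theorems 3.1 and 5.2 place the critical value of $\eta L\sqrt\sigma$ asymptotically between $\sqrt2$ and $2\sqrt2$. We have identified it only for linear problems.
- For Korpelevich's method with unbounded stepsizes and $\sigma=\infty$, the best rate lies between $N^{-1/3}$ and $N^{-1/4}$.
- Other anchoring weights might improve on $N^{-3/4}$.

## References

1. J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* 26, 1977.
2. H. Brézis and F. E. Browder. Nonlinear integral equations and systems of Hammerstein type. *Adv. Math.* 18, 1975.
3. H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel J. Math.* 29, 1978.
4. Y. Cai, A. Oikonomou, and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.
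5. Y. Cai, A. Oikonomou, and W. Zheng. Accelerated algorithms for monotone inclusions and constrained nonconvex-nonconcave min-max optimization. arXiv:2206.05248, 2022.
6. J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.
7. N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
8. D. Han and B. He. A new accuracy criterion for approximate proximal point algorithms. *J. Math. Anal. Appl.* 263, 2001.
9. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12, 1976.
10. R. D. C. Monteiro and B. F. Svaiter. Complexity of variants of Tseng's modified F-B splitting and Korpelevich's methods for hemivariational inequalities with applications to saddle-point and convex optimization problems. *SIAM J. Optim.* 21, 2011.
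11. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.
12. E. K. Ryu and B. C. Vũ. Finding the forward-Douglas–Rachford-forward method. arXiv:1909.09747, 2019.
13. Y. Shehu. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026.
14. S. Soe, M. K. Tam, and V. Vetrivel. GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975, 2026.
15. Q. Tran-Dinh. Sublinear convergence rates of extragradient-type methods: A survey on classical and recent developments. arXiv preprint, March 2023.
16. Q. Tran-Dinh and N. Nguyen-Trung. Revisiting extragradient-type methods, Part 1: Generalizations and sublinear convergence rates. arXiv:2409.16859, 2024.
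17. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* 38, 2000.
18. M. Upadhyaya, P. Latafat, and P. Giselsson. A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. arXiv preprint, 2025.
19. T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
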